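# Thompson Sampling with Forgetting Finds Team Optima and Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications of non-stationary multi-armed bandits, the rewards change because other agents are learning too. Existing analyses of Thompson sampling (TS) with forgetting take the changes as exogenous. We study $n$ players who run unmodified TS with memory $\tau$ in a repeated game, each observing only its own noisy reward, and we show that they act like coalitions. With discounting, in every team game with a unique optimum, they miss that optimum in only $e^{\widetilde O(\sqrt\tau)}+O(T\ln(\tau)/\tau)$ of $T$ rounds in expectation, however many other equilibria there are. The same bound holds for the payoff-dominant profile of a monotone aggregative game, and for the stable matchings of a market in which neither side knows its preferences. With a sliding window, it holds for the payoff-dominant equilibrium of every $n$-player stag hunt, even when another equilibrium is risk-dominant. Forgetting is necessary: classical TS misses in $\Omega(T)$ rounds whenever some other strict equilibrium exists.

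## I. Introduction

In a *multi-armed bandit* (MAB), a learner repeatedly picks an arm and sees only the reward of that arm. *Thompson sampling* (TS) [28] is asymptotically optimal when the reward distributions are fixed [1]. In *non-stationary* MABs (NS-MABs), it is made to forget old data through a *sliding window* [29] or through *discounting* [23].

Fiandri, Metelli and Trovò [9] ask what sliding-window TS achieves under arbitrary non-stationarity. They call a round *learnable* if, over the last $\tau$ rounds, the smallest mean of the best arm exceeds the largest mean of every other arm. Their bound on the pulls of a suboptimal arm is the number of unlearnable rounds plus $O(T\ln(\tau)/(\Delta^2\tau))$, where $\Delta$ is the margin of this separation.

In pricing, advertising and matching platforms, much of the non-stationarity comes from other learners. This case lies outside that analysis, because the means then depend on the learner's own past actions. The separation condition also becomes very restrictive. It asks that the worst payoff of one action beat the best payoff of the others, a property known as *overwhelming* or *obvious* dominance [10], [16]. In a coordination game, one exploratory move by a partner can make the next $\tau$ rounds unlearnable.

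One might therefore expect, at best, convergence to some Nash equilibrium. Independent learners are known to get trapped in poor equilibria of team games [5], and the classical bounded-memory dynamics select the risk-dominant equilibrium even when it is inefficient [13], [32].

**Original Contributions.** We prove that TS with forgetting does much better. The players do not communicate, share no sampling randomness, and need not know that the others exist. They nevertheless carry out joint deviations, and they persist at profiles that no group can improve on. The paper is organized as follows.

- Section II reviews related works. Sections III and IV give the setting and the algorithms.
- Section V replaces learnable rounds with *learnable profiles*. In any game, such a profile persists for $e^{\Omega(\tau)}$ rounds, whereas any joint deviation that benefits the deviators has probability at least $e^{-\widetilde O(\sqrt\tau)}$. This leads to our main bound, Theorem 4.
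- Section VI applies the bound to team games, aggregative games and stag hunts.
- Section VII applies it to two-sided matching markets.

All proofs are in the appendices.

## II. Related Works

### A. Thompson Sampling

Forgetting was analyzed for UCB in [6], [11] and for TS in [9], [22], [29], always with means fixed in advance. Our proofs do not rely on these results.

For TS without forgetting, Xiong, Chen and Gao [31] prove convergence to a Nash equilibrium in two-player games under a condition on the payoffs. Work on algorithmic collusion shows that independent learners can become correlated through their estimates [3], [7]. To our knowledge, no earlier result shows that an unmodified TS algorithm reaches a team optimum or a stable matching in self-play.

### B. Learning in Games

Comparing the cost of entering a state with the cost of leaving it is the method of stochastic stability [8], [13], [32]. Efficient outcomes are selected by imitation under random matching [24] and by aspiration-based rules [4], [14]. They are also selected by purpose-built rules with explicit experiments, benchmarks or tests [19], [21], [30]. Newton [20] obtains coalitional behavior by allowing coordinated moves. Sarin and Vahid [26] study greedy learners whose estimate of an unused action stays frozen, a feature that matters here as well.

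Bandit algorithms for matching markets typically add a conflict-avoidance protocol and assume that one side knows its preferences [15], [17]. A designed rule for two-sided learning appears in [27].

Purpose-built rules can be much faster than our bound. Our contribution is that the standard single-agent algorithm reaches these outcomes with nothing added. The proof borrows from reward-poisoning attacks [12]: we construct a cheap attack that steers the players, and then bound the probability that ordinary noise carries it out.

## III. Problem Definition

There are $n$ players. Player $j$ has a set $A_j$ of at most $K$ arms, and $A=\prod_j A_j$ is the set of *profiles*. The expected reward of player $j$ is an unknown function $u_j:A\to[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$. In round $t$, player $j$ pulls an arm $I_{j,t}$ and observes only its reward $X_{j,t}$. We write $I_t=(I_{j,t})_j$.

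**Assumption 1 (Bernoulli rewards).** Given the past and the players' current draws, $X_{j,t}\sim\mathrm{Be}(u_j(I_t))$, independently across players. If all the $u_j$ coincide, we also allow one *shared* reward.

For a target set $A^*\subseteq A$, we bound the expectation of
$$M_T=\sum_{t=1}^T \mathbf 1\{I_t\notin A^*\}.$$
When $A^*=\{a^*\}$, this also bounds each player's regret $\mathbb E\sum_{t\le T}\big(u_j(a^*)-u_j(I_t)\big)$.

## IV. Algorithms

Fix an integer memory $\tau$ and let $\gamma=1-1/\tau$. An observation of age $k\ge1$ receives weight

- $\omega(k)=\mathbf 1\{k\le\tau\}$ in `Beta-SWTS` [9], [29];
- $\omega(k)=\gamma^{k-1}$ in `Beta-DTS` [23].

Classical TS corresponds to $\omega\equiv1$.

**Algorithm 1** (player $j$, round $t$).

1. For each $b\in A_j$, compute
$$N_{j,b,t}=\sum_{s<t}\omega(t-s)\mathbf 1\{I_{j,s}=b\},\qquad S_{j,b,t}=\sum_{s<t}\omega(t-s)\mathbf 1\{I_{j,s}=b\}X_{j,s}.$$
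2. Draw independently $\theta_{j,b,t}\sim\mathrm{Beta}(1+S_{j,b,t},\,1+N_{j,b,t}-S_{j,b,t})$.
3. Pull $I_{j,t}=\arg\max_b\theta_{j,b,t}$.

All players use the same $\omega$. The *surplus* of an arm over a level $y$ is
$$D_{j,b,t}(y)=S_{j,b,t}-yN_{j,b,t},$$
which is nonincreasing in $y$. For $t'\ge t$, we write $N^{<t}_{j,b,t'}$ and $D^{<t}_{j,b,t'}(y)$ for the parts of $N_{j,b,t'}$ and $D_{j,b,t'}(y)$ that come from rounds before $t$. We also set
$$H=\lceil\tau\ln\tau\rceil,\qquad \rho(N)=\sqrt{3(N+1)\ln\tau},\qquad R=\rho(\tau).$$

## V. Regret Analysis for General Games

We first define the profiles that the players can sustain.

**Definition 1 (Learnable profile).** Let $w,\Delta\in(0,1]$. A profile $a^*$ is *$(w,\Delta)$-learnable* if there are weights $w_{j,b}\in[w,1]$, for $b\ne a_j^*$, such that for every $a\in A$,
$$\sum_{j:\,a_j\ne a^*_j}w_{j,a_j}\big(u_j(a^*)-u_j(a)-\Delta\big)\ge0. \tag{1}$$

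In words, every group of deviators loses on weighted average. If each $a_j^*$ is obviously dominant with margin $\Delta$, then $a^*$ is $(1,\Delta)$-learnable. Unlike obvious dominance, (1) does not constrain what $a_j^*$ earns when others deviate. Every learnable profile is a strong Nash equilibrium [2].

**Definition 2 (Improvement step).** We write $a\to a'$ if $u_j(a')\ge u_j(a)$ for every $j$ with $a'_j\neq a_j$.

**Definition 3 (Settled history).** The history before round $t>H$ is *$c$-settled at $a$* if, for all $j$, all $b\ne a_j$ and all $t'\ge t$,
$$N_{j,b,t}\le c\ln\tau,\qquad \big|D^{<t}_{j,a_j,t'}(u_j(a))\big|\le cR .$$

From now on, "large $\tau$" and all unspecified constants depend only on the game and on the constants in the hypotheses. The first two theorems hold in every game and for both algorithms.

**Theorem 1 (Learnable profiles persist).** *Let $a^*$ be $(w,\Delta)$-learnable and let $c\ge1$. There are $C,\delta>0$ such that the following holds for large $\tau$. Given any history that is $c$-settled at $a^*$ and any $T\le e^{\delta\tau}$, the expected number of the next $T$ rounds with $I_t\ne a^*$ is at most*
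$$C\ln\tau+\frac{108\,nK}{w\Delta^2}\cdot\frac{T\ln\tau}{\tau}.$$

**Theorem 2 (Joint deviations occur).** *Let $a\to a'$ and let $c\ge 1$. There is $C$ such that the following holds for large $\tau$. Given any history that is $c$-settled at $a$, the history $2H$ rounds later is $C$-settled at $a'$ with probability at least $\exp(-C\sqrt\tau\ln^{3/2}\tau)$.*

These two results do not exclude that the players cycle and never settle. To exclude this, we use a structural property of the game.

A *pattern* $\pi=(J,b)$ is a nonempty set $J$ of players together with an arm $b_j$ for each $j\in J$. A profile $a$ *contains* $\pi$ if $a_j=b_j$ for all $j\in J$. The pattern guarantees to $j\in J$ the payoff
$$g_j(\pi)=\min\{u_j(a):a\text{ contains }\pi\}.$$

**Definition 4 (Layered game).** A game is *layered* if there are default arms $o_j\in A_j$ and a list of patterns $\pi_l=(J_l,b_l)$, $l=1,\dots,m$, such that:

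- **(L1)** if $a_j\ne o_j$, then $a$ contains some $\pi_l$ with $j\in J_l$;
- **(L2)** if $j\in J_l$, $a_j=b_{l,j}$ and $u_j(a)>g_j(\pi_l)$, then $a$ contains some $\pi_{l'}$ with $l'<l$ and $j\in J_{l'}$.

It has *safe defaults* if, in addition, each player has two arms, each $u_j(o_j,\cdot)$ is constant, and no listed pattern uses a default arm.

Informally, the list ranks the circumstances in which an arm can be pulled from best to worst, in an order that all players share.

**Assumption 2.** Either the players run `Beta-DTS` in a layered game, or they run `Beta-SWTS` in a layered game with safe defaults. If the reward is shared, every listed pattern involves all players.

**Theorem 3 (Play settles).** *Under Assumption 2, there is $C$ such that the following holds for large $\tau$. Given any history, with probability at least $\exp(-C\sqrt\tau\ln^{3/2}\tau)$ it becomes $C$-settled at some profile within $CH$ rounds.*

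We can now state the main result.

**Theorem 4 (General analysis).** *Let Assumption 2 hold. Let $A^*$ be a set of $(w,\Delta)$-learnable profiles that can be reached from every profile by improvement steps. There is $C$ such that, for large $\tau$ and every $T$,*
$$\mathbb E[M_T]\le\underbrace{\exp\big(C\sqrt\tau\ln^{3/2}\tau\big)}_{(\mathrm A)}+\underbrace{\frac{110\,nK}{w\Delta^2}\cdot\frac{T\ln\tau}{\tau}}_{(\mathrm B)}. \tag{2}$$

Term (B) has the same form as the cost that [9] assigns to learnable rounds. Term (A) takes the place of the unlearnable set, and it does not grow with $T$. The long-run expected frequency of rounds outside $A^*$ is therefore $O(\ln(\tau)/\tau)$.

The choice $\tau=\lfloor\ln^2T/(\ln\ln T)^4\rfloor$ requires no knowledge of the game. It makes (A) equal to $T^{o(1)}$ and gives
$$\mathbb E[M_T]=O\!\left(\frac{T(\ln\ln T)^5}{\ln^2T}\right)=o(T).$$

Without forgetting, no sublinear bound is possible.

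**Proposition 5 (Classical TS gets trapped).** *If the game has a strict Nash equilibrium outside $A^*$, then classical TS has $\mathbb E[M_T]=\Omega(T)$.*

## VI. Regret Analysis for Common-Interest Games

**Definition 5.** A game is *monotone aggregative* if $u_j(a)=f_j(a_j,\Phi(a))$ for some function $\Phi:A\to\mathbb R$ and functions $f_j$ that are nondecreasing in their second argument. A profile $a^*$ is *payoff-dominant with gap $\Delta>0$* if $u_j(a^*)\ge u_j(a)+\Delta$ whenever $a_j\ne a^*_j$.

**Theorem 6 (`Beta-DTS` in team and aggregative games).** *In a monotone aggregative game with a payoff-dominant profile $a^*$, `Beta-DTS` satisfies (2) with $A^*=\{a^*\}$ and $w=1$. In particular, this holds in every team game ($u_1=\dots=u_n$) with a unique optimum, with independent or shared rewards.*

For team games, $\Delta$ is the gap between the two largest payoffs, and the payoff table is otherwise arbitrary. After rescaling, the theorem covers the climbing game of [5], a standard example of the failure of independent learning. It also covers minimum-effort games, where $\Phi(a)=\min_j a_j$.

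In an *$n$-player stag hunt*, $A_j=\{0,1\}$. Arm $0$ pays a constant $h_j$. Arm $1$ pays $f_j(\sum_k a_k)$, where $f_j$ is nondecreasing and $f_j(n)\ge h_j+\Delta$.

**Theorem 7 (`Beta-SWTS` in stag hunts).** *In every $n$-player stag hunt with independent rewards, `Beta-SWTS` satisfies (2) with $A^*=\{(1,\dots,1)\}$ and $w=1$.*

For example, take $n=2$, $f_j(1)=0.1$, $h_j=0.8$ and $f_j(2)=0.9$. Arm $1$ is a best reply only if the partner pulls it with probability at least $7/8$. Young's adaptive play [32], which also uses a sliding window, selects $(0,0)$. Sliding-window TS selects $(1,1)$.

## VII. Regret Analysis for Matching Markets

The players are split into two sides. An arm of player $j$ is either a player on the other side, to whom $j$ proposes, or $j$ itself, which means staying single.

Player $j$ has expected reward $v_j(b)$ if it chooses $b$ and $b$ chooses $j$, including the case $b=j$. It has expected reward $v_j(\varnothing)$ if its proposal is not returned. For each $j$, these values are distinct and $v_j(\varnothing)$ is the smallest. Let $d$ be the least difference between two values of the same player.

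A profile with no unreturned proposal is a *matching*. It is *stable* if nobody prefers being single and no two players on opposite sides prefer each other to their assignments.

**Theorem 8 (`Beta-DTS` in matching markets).** *In every such market with independent rewards, `Beta-DTS` satisfies (2) with $A^*$ the set of stable matchings, $w=d/4$ and $\Delta=d/2$.*

The preferences are otherwise arbitrary and are unknown on both sides. A player is not even told whether its proposal was returned.

## VIII. Conclusions

When the non-stationarity is caused by other Thompson samplers, forgetting determines which outcome is played in the long run. A rarely pulled arm can be promoted by a short run of luck. Dislodging a learnable profile takes luck on the scale of the whole memory. This asymmetry leads the players to team optima and stable matchings.

The results have two limitations. First, term (A) is very large, so (2) describes long-run behavior and is not a practical rate. Some exponential dependence on $n$ is unavoidable, since a team optimum can be hidden among $K^n$ profiles. We do not know whether (A) can be made polynomial in $\tau$.

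Second, for the sliding window we prove Theorem 3 only with safe defaults. The estimate of an idle arm can rise as old failures leave the window, which cannot happen under discounting. Whether `Beta-SWTS` solves every team game remains open.

## Appendix A. Additional Lemmas

Both choices of $\omega$ are nonincreasing and bounded by $1$, and they satisfy
$$\sum_{k\ge1}\omega(k)=\tau,\qquad \omega(k)\ge\frac1e\ \ (k\le\tau),\qquad \sum_{k>\tau/2}\omega(k)\ge\frac\tau2,\qquad\sum_{k>H}\omega(k)\le1. \tag{3}$$
We also use
$$x\rho(N)\le\rho(xN)\ \ (0\le x\le1),\qquad \rho(N)\ge R/2\ \ (N\ge\tau/4). \tag{4}$$

The *weight* of a set $E$ of rounds at time $t$ is $|E|_t=\sum_{s\in E,\,s<t}\omega(t-s)$. A set is *light* if its weight is $O(R)$ at all times. The first lemma is a variant of the counting argument in [6].

**Lemma A.1.** *If $|E|_t\le W$ for all $t\in E$, then $|E|_t\le W+1$ for all $t$. Moreover, any $\tau$ consecutive rounds contain at most $eW+1$ elements of $E$.*

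*Proof.* The weight rises by at most $1$ after a round of $E$ and does not rise otherwise. For the second claim, apply the hypothesis to the last element of $E$ in the interval and use (3). ∎

The next lemma turns bounds on windowed sums into a bound on a plain sum. *Block $i$* is the interval $[i\tau,(i+1)\tau)$.

**Lemma A.2.** *Let $|z_s|\le2\cdot\mathbf 1\{s\in E\}$ and $Y_s=\sum_{s'<s}\omega(s-s')z_{s'}$. Let $\lambda_i\ge2$, and suppose that $Y_s\ge-\lambda_i$ for every $s\in E\cap[r,t)$ in block $i$. Then*
$$\sum_{s=r}^{t-1}z_s\ge-6|E|_r-6\sum_i\lambda_i,$$
*where $i$ ranges over the blocks that meet $[r,t)$.*

*Proof.* Consider the sliding window first. Let $s_1$ be the last element of $E\cap[r,t)$, and let $s_{k+1}$ be the last element of $E\cap[r,s_k-\tau)$, as long as these exist. The intervals $[s_k-\tau,s_k]$ are disjoint and cover $E\cap[r,t)$, and the $s_k$ lie in distinct blocks. If $s_k$ is in block $i$, the sum of $z$ over its interval is $Y_{s_k}+z_{s_k}\ge-2\lambda_i$. The part of these intervals before $r$ contributes at most $2|E|_r$.

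For discounting, $Y_{s+1}=\gamma Y_s+z_s$, so
$$\sum_{s=r}^{t-1}z_s=Y_t-Y_r+\frac1\tau\sum_{s=r}^{t-1}Y_s .$$
Let $s\in[r,t]$. If $E\cap[r,s)$ is empty, then $|Y_s|\le2\gamma^{s-r}|E|_r$. Otherwise let $s'$ be its last element, lying in block $i$. Then $Y_s\ge-2\lambda_i\gamma^{s-s'-1}$. The factors $\gamma^{s-s'-1}$ attached to one block sum to at most $2\tau$. So the last term of the identity is at least $-2|E|_r-4\sum_i\lambda_i$, and $Y_t-Y_r\ge-4|E|_r-2\sum_i\lambda_i$. ∎

### Controllers

We bound probabilities from below by a change of measure. A *controller* starts from a given history and runs for $O(H)$ rounds. In each round it may do two things.

1. It may *force* the arms of some players. Their Thompson samples are then drawn conditionally on those arms being selected.
2. After seeing the samples and the arms, it may *set* the rewards of some players.

Everything else is drawn from its true law. If the reward is shared, the controller must set all rewards of a round to one value, or set none. The controller is only a proof device.

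Let $\xi_{j,b,s}=X_{j,s}-u_j(I_s)$ if $I_{j,s}=b$ and $X_{j,s}$ is not set, and let $\xi_{j,b,s}=0$ otherwise. A controlled path is *typical* if it satisfies the following two conditions.

- **(T1)** $|D_{j,b,t}(\theta_{j,b,t})|\le\rho(N_{j,b,t})$ for all $b$, in every controlled round $t$ in which $j$ is not forced.
- **(T2)** For all $j,b$, every interval $P$ of controlled rounds, and every $t$ after $P$,
$$\Big|\sum_{s\in P}\omega(t-s)\xi_{j,b,s}\Big|\le\rho\Big(\sum_{s\in P}\omega(t-s)\mathbf 1\{I_{j,s}=b\}\Big)\le R.$$

**Lemma A.3 (Change of measure).** *Suppose that on every typical path:*

- *an event $\mathcal E$ occurs;*
- *arms are forced in $O(R)$ rounds, and each forced arm has true conditional probability at least $\tau^{-O(1)}$;*
- *the rounds in which rewards are set form a light set.*

*Then, without the controller, $\mathbb P(\mathcal E)\ge\exp(-O(\sqrt\tau\ln^{3/2}\tau))$.*

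*Proof.* Let $\mathbb Q$ be the controlled law. By Lemma C.1(i), each of the $O(H)$ inequalities in (T1) fails with probability at most $2\tau^{-2}$.

In (T2), fix $j,b,P,t$ and an integer $1\le k\le\tau+1$. By Lemma C.2, the probability that the argument of $\rho$ is at most $k$ while the left side exceeds $\sqrt{3k\ln\tau}$ is at most $2\tau^{-6}$. Times more than $H$ rounds after $P$ are trivial by (3), so there are $O(\tau H^3)$ cases. Hence $\mathbb Q(\text{typical})\ge1/2$.

The likelihood ratio of the true law to $\mathbb Q$ along a path is the product of the true probabilities of the forced arms and the set rewards. By Lemma A.1, rewards are set in $O(R\ln\tau)$ rounds of a typical path, and each such round contributes a factor of at least $\varepsilon^n$. So the ratio is at least $\exp(-O(R\ln\tau))$ on typical paths. ∎

### Holding a group

A *hold* of a pattern $(J,b)$, starting at round $t$ and with boost length $B$, is the following instruction to the controller. We say that $J$ is *on target* in round $s$ if $I_s$ contains $(J,b)$.

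- In rounds $t,\dots,t+B-1$, force $J$ to be on target. A hold may also start after the arms of round $t$ are drawn, if $J$ is already on target. Then nothing is forced in that round.
- If $J$ is off target, set all rewards of $J$ to $0$.
- If $J$ is on target in a *boost round*, meaning $(s-t)\bmod\tau<B$, set all rewards of $J$ to $1$.

While the hold lasts, the members of $J$ are subject to no other intervention.

**Lemma A.4 (Holding).** *For each $c\ge1$, there is a boost length $B=O(R)$ with the following property on typical paths. Suppose there are numbers $\varepsilon/2\le y_j\le g_j\le1-\varepsilon$ such that, for all $j\in J$, $b'\ne b_j$ and $t'\ge t$:*

- **(H1)** $D^{<t}_{j,b',t'}(y_j)\le cR$. *If $t'\le t+\tau/2$, then also* $D^{<t}_{j,b',t'}(y_j)\le c\rho(N^{<t}_{j,b',t'})$.
- **(H2)** $D_{j,b_j,t}(y_j)\ge-c\rho(N_{j,b_j,t})$ *and* $D^{<t}_{j,b_j,t'}(y_j)+(g_j-y_j)\sum_{k=1}^{t'-t}\omega(k)\ge-cR$.
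- **(H3)** *The rounds $s$ of the hold in which $J$ is on target but $u_j(I_s)<g_j$, called exceptional, always have weight at most $cR$.*

*Then each forced arm has true probability at least $\tau^{-O(1)}$, and the boost rounds and off-target rounds form a light set. Moreover, once the hold has lasted $2H$ rounds, $N_{j,b',t'}=O(\ln\tau)$ for all $j\in J$ and $b'\neq b_j$.*

*Proof.* Put
$$U=nK\big(2(c+1)R/\varepsilon+1\big),\qquad B=\big\lceil e\big((2c+3)R+2U\big)/\varepsilon\big\rceil .$$
For large $\tau$ we have $B\le\tau/2$.

*Forced rounds.* In these rounds, arm $b_j$ receives only successes. For both algorithms, its $S$ does not decrease and its $N-S$ does not increase. By (H2) and Lemma C.1(ii)–(iii), its sample exceeds $y_j$ with probability at least $\tau^{-O(1)}$. By (H1) and Lemma C.1(iii), each other sample is below $y_j$ with probability at least $\tau^{-O(1)}$. Independence gives the first claim.

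*Later rounds.* We show by induction on $t'\ge t+B$ that $\theta_{j,b_j,t'}>y_j$ for all $j\in J$.

Let $E$ be the set of rounds in $[t,t')$ in which $j$ pulled a given arm $b'\ne b_j$. All of them had reward $0$. For $s\in E$, the induction hypothesis gives $\theta_{j,b',s}>y_j$. By (T1) and (H1),
$$-R\le D_{j,b',s}(y_j)\le cR-y_j|E|_s .$$
By Lemma A.1, the off-target rounds before $t'$ therefore have weight at most $U$.

The definition of the hold gives, for each $s\in[t,t')$,
$$\mathbf 1\{I_{j,s}=b_j\}(X_{j,s}-y_j)-\xi_{j,b_j,s}\ge g_j-y_j+\varepsilon\mathbf 1\{\text{boost}\}-2\cdot\mathbf 1\{\text{off target}\}-\mathbf 1\{\text{exceptional}\}.$$
The $\tau$ rounds before $t'$ include $B$ boost rounds, whose weight is at least $B/e$. Multiply by $\omega(t'-s)$ and sum over $s$. Using (H2), (H3) and (T2), we get
$$D_{j,b_j,t'}(y_j)\ge-cR+\varepsilon B/e-2U-cR-R\ge 2R.$$
By (T1), $\theta_{j,b_j,t'}>y_j$, which completes the induction. The boost rounds have weight at most $2B$, so the second claim follows.

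*Counts.* From round $t+H$ on, arm $b'$ has $S\le1$. If it is pulled in such a round, (T1) gives $\varepsilon N/2\le1+\rho(N)$, so $N=O(\ln\tau)$. Its count then rises by at most $1$ until its next pull. If it is not pulled for $H$ rounds, then $N\le1$. ∎

**Lemma A.5.** *Suppose that every player belongs to a hold satisfying the hypotheses of Lemma A.4, and that the targets form the profile $a$. On a typical path, once all these holds have lasted $2H$ rounds, the history is $O(1)$-settled at $a$.*

*Proof.* Lemma A.4 bounds the counts. Among the last $H$ rounds, those with a set reward or with $I_s\ne a$ form a light set. In the others, player $j$ has mean $u_j(a)$. Older rounds have weight at most $1$. The surplus bound now follows from (T2). ∎

## Appendix B. Proofs

### Proof of Theorem 1

Shift time so that the history before round $0$ is settled. Put $u_j^*=u_j(a^*)$ and $\eta=\Delta/6$. Let $V(r,t)$ be the number of rounds in $[r,t)$ with $I_s\ne a^*$. Let $W_t$ be the weight at time $t$ of the rounds $s\ge0$ with $I_s\ne a^*$.

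There is no controller in this proof. Let $L_t$ be the smallest $L\ge1$ such that, for all $j,b$, both
$$|D_{j,b,t}(\theta_{j,b,t})|\qquad\text{and}\qquad\Big|\sum_{0\le s<t}\omega(t-s)\xi_{j,b,s}\Big|$$
are at most $\eta N_{j,b,t}+L$. Lemmas C.1(i) and C.2 give
$$\mathbb P(L_t>1+x)\le4nKe^{-8\eta x}. \tag{5}$$
Write $Z_{j,b,t}=\sum_{0\le s<t}\omega(t-s)\mathbf 1\{I_{j,s}=b\}(u_j(I_s)-u_j^*)$. Then
$$\big|(\theta_{j,b,t}-u_j^*)N_{j,b,t}-D^{<0}_{j,b,t}(u_j^*)-Z_{j,b,t}\big|\le2\eta N_{j,b,t}+2L_t. \tag{6}$$

*Step 1: a pathwise bound.* Call round $t$ *calm* if $W_t\le\eta\tau/8$ and $L_t\le\eta\tau/16$. In a calm round, arm $a_j^*$ has $N\ge\tau/2$, $Z\ge-W_t$ and $D^{<0}(u_j^*)\ge-cR$. So (6) gives $\theta_{j,a_j^*,t}\ge u_j^*-3\eta$ for large $\tau$.

For $b\ne a_j^*$ and $s\ge0$, define
$$z_{j,b,s}=\mathbf 1\{I_{j,s}=b\}\big(u_j(I_s)-u_j^*+5\eta\big),\qquad \lambda_i=2\max_{t\text{ in block }i}L_t+2ce^{-i}\ln\tau.$$
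Suppose that $b$ is pulled in a calm round $t$ of block $i$. Then $\theta_{j,b,t}\ge u_j^*-3\eta$, and (6) gives
$$\sum_{0\le s<t}\omega(t-s)z_{j,b,s}\ge-2L_t-2N^{<0}_{j,b,t}\ge-\lambda_i .$$
On the other hand, (1) gives
$$\sum_{j}\sum_{b\ne a_j^*}w_{j,b}z_{j,b,s}\le-\eta w\mathbf 1\{I_s\ne a^*\}.$$
Apply Lemma A.2 to each pair $(j,b)$ and add the results with weights $w_{j,b}$. If all rounds of $[r,t)$ are calm, we obtain
$$V(r,t)\le C_1\Big(W_r+\sum_i\lambda_i\Big),\qquad C_1=\frac{6nK}{\eta w}, \tag{7}$$
where the sum is over the blocks that meet $[r,t)$.

*Step 2: rounds stay calm.* Let $q=\lceil2(1+C_1)\rceil$ and $\kappa=\eta/(48qC_1)$. Let $\mathcal G$ be the event that $\lambda_i\le\kappa\tau$ for all blocks meeting $[0,T)$. On $\mathcal G$, we have $L_t\le\eta\tau/16$ for all $t<T$.

Call $r$ an *anchor* if all rounds of $[0,r)$ are calm and $W_r\le6C_1\kappa\tau$. Round $0$ is an anchor. Let $r$ be an anchor and $r\le t\le\min\{r+2q\tau,T\}$. If all rounds of $[r,t)$ are calm, then on $\mathcal G$,
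$$W_t\le W_r+V(r,t)\le(1+C_1)W_r+C_1(2q+1)\kappa\tau\le6qC_1\kappa\tau=\eta\tau/8 .$$
By induction, every such $t<T$ is calm.

If $r+2q\tau\le T$, we also have
$$\sum_{s=r}^{r+2q\tau-1}W_s\le\tau\big(W_r+V(r,r+2q\tau)\big)\le6qC_1\kappa\tau^2 .$$
So one of the last $q\tau$ rounds in this sum is a new anchor. It follows that all rounds of $[0,T)$ are calm on $\mathcal G$.

*Step 3: expectation.* By (5), $\mathbb P(\mathcal G^c)=O((T+\tau)e^{-2\eta\kappa\tau})$. Hence $T\,\mathbb P(\mathcal G^c)\le1$ for large $\tau$ and $T\le e^{\delta\tau}$, where $\delta=\eta\kappa/2$.

Also by (5), the expected maximum of $L_t$ over a block is at most
$$1+\frac{1+\ln(4nK\tau)}{8\eta}\le\frac{\ln\tau}{4\eta}.$$
Taking $r=0$ in (7) gives
$$\mathbb E[V(0,T)]\le\frac{C_1}{2\eta}\cdot\frac{T\ln\tau}{\tau}+O(\ln\tau).$$
Finally, $C_1/(2\eta)=108nK/(w\Delta^2)$. ∎

### Proof of Theorem 2

Let $t$ be the current round. Hold all players at $a'$, as one group, for $2H$ rounds. Take $y_j=g_j=u_j(a)$ if $a'_j\ne a_j$, and $y_j=g_j=\varepsilon/2$ otherwise. Then $u_j(a')\ge g_j$, so there are no exceptional rounds.

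Consider an arm $b\ne a_j$. Its old count $N=N^{<t}_{j,b,t'}$ is at most $c\ln\tau$. Its old surplus therefore satisfies $|D^{<t}_{j,b,t'}(y_j)|\le N\le\sqrt c\,\rho(N)$. This gives whichever of (H1) and (H2) applies to it.

Consider the arm $a_j$. By (3), $N^{<t}_{j,a_j,t'}\ge\tau/4$ for $t'\le t+\tau/2$. Definition 3 and (4) then give (H1) if $a_j'\ne a_j$. If $a_j'=a_j$, they give (H2), because $y_j\le u_j(a)$.

Lemmas A.4, A.5 and A.3 complete the proof. ∎

### Proof of Theorem 3

*The controller.* A player is *free* until it joins a hold, and holds continue to the end. While free players remain, the controller runs a *phase*. A phase consists of stages $0,1,\dots,m$, each lasting $H$ rounds.

Round $t$ of stage $k$ is *good* if all held players are on target and there is $l\le k$ such that:

- $I_t$ contains $\pi_l$, and $J_l$ has a free member;
- every free $j\in J_l$ has $\theta_{j,b_{l,j},t}\le g_j(\pi_l)$.

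The controller acts as follows.

- In a good round, it picks such an $l$, starts a hold of the free members of $J_l$ at their current arms, and ends the phase.
- In any other round of stage $k$, it sets to $0$ the rewards of the free members of every $\pi_l$ with $l\le k$ that is contained in $I_t$.
- If stage $m$ ends with no good round, it holds all free players at their default arms.

After at most $n$ phases everybody is held. The controller then runs for $2H$ more rounds and stops. With a shared reward there is a single group, so the restriction on setting rewards is respected.

Fix a typical path. We show by induction over the phases that every hold satisfies the hypotheses of Lemma A.4, with a constant that depends only on the game and the index of the phase. The boost lengths are chosen for these constants. Consider one phase. By the induction hypothesis, the off-target rounds of the earlier holds form a light set.

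*Step 1: few rewards are set.* Fix $l$ and a free player $j\in J_l$. Write $b=b_{l,j}$ and $g=g_j(\pi_l)$. By (L2), the following holds before the good round, if there is one.

> **(★)** From the start of stage $l-1$, whenever $j$ pulls $b$, either its reward is set to $0$ or its mean is at most $g$.

Let $E_{l,j}$ be the set of rounds of stages $l,\dots,m$ that are not good, in which $I_t$ contains $\pi_l$ and $\theta_{j,b,t}>g$. In each of them, the reward of $j$ is set to $0$. For $t\in E_{l,j}$, the rounds before stage $l-1$ have weight at most $1$. So (T1), (★) and (T2) give
$$-R\le D_{j,b,t}(g)\le1+R-g\,|E_{l,j}|_t .$$
Since $g\ge\varepsilon$, Lemma A.1 shows that $E_{l,j}$ is light.

A round in which a free player's reward is set is not good. So either a held player is off target, or the round lies in some $E_{l,j}$. All such rounds of the phase therefore form a light set.

*Step 2: a hold that starts in a good round $t$.* For each free $j\in J_l$, put $b_j=b_{l,j}$, $y_j=\theta_{j,b_j,t}$ and $g_j=g_j(\pi_l)$. Then $y_j\le g_j\le1-\varepsilon$.

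The last $H$ rounds belong to the phase, and $y_j$ is the largest sample of player $j$. Step 1, (T2) and (T1) give
$$\varepsilon\tau-O(R)\le\sum_bS_{j,b,t}\le y_j\tau+KR .$$
Hence $y_j\ge\varepsilon/2$.

Whenever the new group and all earlier groups are on target, the profile contains $\pi_l$. This proves (H3). By (T1), for every $b'\ne b_j$,
$$D_{j,b_j,t}(y_j)\ge-\rho(N_{j,b_j,t}),\qquad D_{j,b',t}(y_j)\le D_{j,b',t}(\theta_{j,b',t})\le\rho(N_{j,b',t}). \tag{8}$$

For `Beta-DTS`, the old surpluses and counts at time $t'$ are those at time $t$ multiplied by $\gamma^{t'-t}$. So (8) and (4) give (H1) and (H2).

For `Beta-SWTS`, the only other arm is the default $b'=o_j$. It has a constant mean $h_j$, and its rewards have not been set. Write $N'=N^{<t}_{j,b',t'}$ and $N=N_{j,b',t}$, so that $N'\le N$. By (T2),
$$|D^{<t}_{j,b',t'}(h_j)|\le\rho(N').$$
Taking $t'=t$ and using (8), we get $(h_j-y_j)N\le2\rho(N)$. By (4), $(h_j-y_j)N'\le2\rho(N')$. Hence $D^{<t}_{j,b',t'}(y_j)\le3\rho(N')$, which is (H1).

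For (H2), note that exactly $\sum_{k=1}^{t'-t}\omega(k)$ old rounds leave the window between times $t$ and $t'$. By (★) and (T2), their contribution to $D_{j,b_j,t}(y_j)$ is at most $(g_j-y_j)\sum_{k=1}^{t'-t}\omega(k)+R$. Together with (8), this gives (H2).

*Step 3: a hold at the default arms, starting in round $t$.* Take $y_j=g_j=\varepsilon/2$, so that there are no exceptional rounds. By (L1), every non-default pull of a free player in stage $m$ had its reward set to $0$. Non-default arms therefore have $S\le1$, which gives (H1).

By Step 1, those pulls have weight $O(R)$, so the default arm has $N\ge\tau/4$. Every reward that is not set has mean at least $\varepsilon$. Step 1 and (T2) then give $D^{<t}_{j,o_j,t'}(\varepsilon/2)\ge-O(R)$ for all $t'\ge t$. With (4), this is (H2).

This completes the induction. Lemma A.5 shows that the final history is settled. Step 1 and Lemma A.4 verify the hypotheses of Lemma A.3, which gives the probability bound. ∎

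### Proof of Theorem 4

Apply Theorem 3, and then apply Theorem 2 along at most $|A|$ improvement steps. We obtain a constant $c$ such that any history becomes $c$-settled at a profile of $A^*$ within $cH$ rounds, with probability at least $\exp(-c\sqrt\tau\ln^{3/2}\tau)$. From any history, the expected waiting time for this event is therefore at most
$$T_0=cH\exp(c\sqrt\tau\ln^{3/2}\tau).$$

Let $\delta$ be the smallest of the constants in Theorem 1 over the profiles of $A^*$, and let $T_1=\lfloor e^{\delta\tau}\rfloor$. Divide time alternately into a waiting period and a period of $T_1$ rounds, truncating at $T$. At most $T/T_1+1$ periods of each kind begin by time $T$.

Charge every round of the waiting periods, and apply Theorem 1 conditionally to each of the other periods. This gives
$$\mathbb E[M_T]\le\Big(\frac T{T_1}+1\Big)\big(T_0+O(\ln\tau)\big)+\frac{108\,nK}{w\Delta^2}\cdot\frac{T\ln\tau}{\tau}.$$
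For large $\tau$, we have $(T_0+O(\ln\tau))/T_1\le1/\tau$, and (2) follows. ∎

### Proof of Proposition 5

Let $a$ be the strict equilibrium, and let $6\eta>0$ be the smallest loss from a unilateral deviation. Fix a large integer $m_0$.

With some probability $p_0>0$, play begins as follows. First, every profile is played $m_0$ times with all rewards equal to $0$. Then $a$ is played with all rewards equal to $1$, until each $a_j$ has empirical mean at least $u_j(a)$. Condition on this event.

Call a later round *trapped* if, for every $j$, the empirical mean of $a_j$ is at least $u_j(a)-2\eta$ and all other empirical means are at most $u_j(a)-4\eta$. By Lemma C.1(i), for large $m_0$, a trapped round has $I_t=a$ with conditional probability at least $1-\eta$. The players sample independently. So in a trapped round, the mean of $X_{j,t}$ given the past and $I_{j,t}=b$ is within $\eta$ of $u_j(b,a_{-j})$.

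Apply Lemma C.2 with $x=\eta m_0$ to the rewards of each arm, centered at these conditional means. With probability at least $1-2nKe^{-8\eta^2m_0}\ge1/2$, no arm ever deviates by more than $\eta(\nu+m_0)$, where $\nu$ is its number of new pulls. On this event, induction shows that every round is trapped.

Hence $\mathbb P(I_t=a)\ge p_0(1-\eta)/2$ for all large $t$. ∎

### Proofs of Theorems 6 and 7

In both cases the target profile $a^*$ is payoff-dominant. So it is $(1,\Delta)$-learnable, and $a\to a^*$ for every $a$. By Theorem 4, it remains to check Assumption 2.

For Theorem 6, list all complete profiles in nonincreasing order of $\Phi$, and choose arbitrary defaults. Then (L1) is immediate. If $a_j=b_j$ and $u_j(a)>u_j(b)$, then $\Phi(a)>\Phi(b)$, which is (L2). A team game is the case $\Phi=u_1$ and $f_j(b,x)=x$.

For Theorem 7, let $o_j=0$. List the patterns $(J,(1,\dots,1))$, for all nonempty $J$, in nonincreasing order of $|J|$. Their guarantees are $f_j(|J|)$. Then (L1) holds and the defaults are safe. If $a_j=1$ and $u_j(a)>f_j(|J|)$, then more than $|J|$ players pull arm $1$ in $a$, which is (L2). ∎

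### Proof of Theorem 8

*The market is layered.* Let the default be staying single. List first all pairs of players who propose to each other, with guarantees $v_j(b)$. Then list all individual proposals, with guarantees $v_j(\varnothing)$. Condition (L1) is immediate. For (L2), a proposal to $b$ never earns more than $v_j(b)$, and it earns more than $v_j(\varnothing)$ only if it is returned.

*Stable matchings are learnable.* Let $a^*$ be stable. For $b\ne a_j^*$, put $w_{j,b}=1$ if $v_j(b)<u_j(a^*)$, and $w_{j,b}=d/4$ otherwise. Consider the terms of (1) with $\Delta=d/2$.

A deviator of weight $1$ contributes at least $d/2$. A deviator whose proposal is not returned contributes a nonnegative amount.

Any other deviator $j$ is matched with a player $b\ne j$ whom it prefers to its assignment, and it contributes at least $-d/2$. Then $b$ also deviates, and $b$ has weight $1$ by stability. Different players $j$ have different partners $b$, so the sum in (1) is nonnegative.

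*Stable matchings are reachable.* From any profile, moving all players with unreturned proposals to staying single is an improvement step, and it yields a matching. Each move in Lemma C.3 consists of at most two improvement steps: first the blocking players move, and then their abandoned partners become single.

Theorem 4 completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Beta tails).** *Let $\theta\sim\mathrm{Beta}(1+S,1+N-S)$, with real $0\le S\le N$.*

*(i) For $N>0$ and $x\ge0$, $\mathbb P(|S-N\theta|>1+x)\le2e^{-2x^2/N}$. Hence, for all $N\ge0$ and $\eta>0$,*
$$\mathbb P(|S-N\theta|>1+\eta N+x)\le2e^{-8\eta x}.$$

*(ii) $\mathrm{Beta}(\alpha,\beta)$ is stochastically increasing in $\alpha$ and decreasing in $\beta$.*

*(iii) Let $N\le\tau$ and $y\in[\varepsilon/2,1-\varepsilon/2]$, with $\tau$ large. If $S-yN\le c\rho(N)$, then $\mathbb P(\theta<y)\ge\tau^{-C}$. If $S-yN\ge-c\rho(N)$, then $\mathbb P(\theta>y)\ge\tau^{-C}$. Here $C$ depends only on $c$ and $\varepsilon$.*

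*Proof.* By [18], $\mathrm{Beta}(\alpha,\beta)$ is subgaussian with variance proxy $1/(4(\alpha+\beta+1))$. Also $|N\,\mathbb E\theta-S|\le1$. This gives (i), using $(\eta N+x)^2\ge4\eta Nx$ for the second bound. Part (ii) follows from monotone likelihood ratios.

For (iii), by symmetry it suffices to prove the first claim. The case $N=0$ is trivial, and by (ii) we may assume $S\ge yN$. The density $f$ is maximal at $S/N$, where it is at least $1$. With $\mathrm{kl}$ the Bernoulli divergence,
$$f(x)\ge e^{-N\,\mathrm{kl}(S/N,\,x)}\ge\exp\Big(-\frac{(S-xN)^2}{Nx(1-x)}\Big).$$
For $x\in[y-1/\tau,y]$, we have $0\le S-xN\le\min\{N,\,c\rho(N)+1\}$. So the exponent has magnitude $O(\ln\tau)$. Integrating over this interval proves the claim. ∎

**Lemma C.2 (Hoeffding–Ville).** *Let $(\mathcal F_s)$ be a filtration. Let $\alpha_s\in[0,1]$ be $\mathcal F_s$-measurable and let $X_s\in[0,1]$ be $\mathcal F_{s+1}$-measurable. Put*
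$$\Xi_t=\sum_{s<t}\alpha_s\big(X_s-\mathbb E[X_s\mid\mathcal F_s]\big),\qquad\nu_t=\sum_{s<t}\alpha_s.$$
*For $\eta,x>0$, $\mathbb P(\exists t:|\Xi_t|\ge\eta\nu_t+x)\le2e^{-8\eta x}$. In particular, $\mathbb P(|\Xi_t|\ge y,\ \nu_t\le k)\le2e^{-2y^2/k}$ for $y,k>0$.*

*Proof.* By Hoeffding's lemma, $\exp(8\eta(\pm\Xi_t-\eta\nu_t))$ are supermartingales. Apply Ville's inequality. For the last claim, take $\eta=y/(2k)$ and $x=y/2$. ∎

**Lemma C.3 (Roth and Vande Vate [25]).** *In a two-sided one-to-one market, a stable matching can be reached from any matching by finitely many moves. In each move, either two players who prefer each other to their assignments are matched, or a player who prefers being single becomes single. Abandoned partners become single.*
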